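\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\crs}{\operatorname{cr}}

\title{The Price of a Closed Form in ARIMA Forecasting:\\ Degree--Risk Trade-offs for Gaussian Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galerkin--ARIMA replaces likelihood optimization by a closed-form two-stage regression. We ask how accurate any closed-form forecast can be when the differenced series is a stationary, invertible Gaussian SARIMA process. Complexity is measured by a crossing number $D$. It is at most the degree for rational formulas, and it is bounded for every fixed semialgebraic rule applied to polynomial statistics of bounded degree, including Galerkin--SARIMA with fixed polynomial bases. Let $q,Q$ be the moving-average orders. For large $D$, the least worst-case excess risk in the long-window limit is zero if $q=Q=0$, is $\exp(-\Theta(\sqrt D))$ if $\max(q,Q)=1$, and is $\Theta(1/D)$ if $\max(q,Q)\ge2$. In the last case no formula improves on a long autoregression by more than a constant factor. For MA(1) with known innovation variance the risk is $\exp(-\pi\sqrt D+O(\log D))$. If the coefficient is also confined to $[-\rho,\rho]$ with $\rho<1$, we find the degree needed for risk of order $1/N$ on a window of length $N$, with its exact leading constant. The lower bounds hold for every window length and allow nonlinear forecasts that use all lags.
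\end{abstract}

\section{Introduction}

A forecasting system that tracks many economic or financial series must refit its models each time the window moves. For an autoregression this means solving a linear system. Once a moving-average term is present, maximum likelihood calls for numerical optimization. Explicit substitutes for it have been sought since the 1950s.

\citet{LiuLin} propose such a substitute. Their Galerkin--SARIMA procedure regresses the series on basis functions of its lags, and then regresses the residuals on basis functions of their own lags. They state an oracle property for Gaussian SARIMA data: fixed bases containing the linear terms should leave no approximation error, and the coefficients should converge at the parametric rate. The argument treats the first-stage residuals as if they were the innovations, and the conclusion fails. For $y_t=\epsilon_t+\theta\epsilon_{t-1}$ with a linear basis, the second stage regresses $y_t$ on $y_{t-1}$, and its slope tends to $\theta/(1+\theta^2)$.

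This example does not rule out a better formula. One could add stages, use regressors that summarize the whole window, solve moment equations by radicals, or switch between rules according to the data. Can some closed form have the oracle property? If none can, how small an excess risk does a formula of given degree allow?

Our answers rest on one observation. With the innovations held fixed, a moving average is an affine function of its coefficients, so a line of models produces a line of data sets. The optimal forecast is affine along this line. A small deterministic shift of the data makes it oscillate about an affine function, and a formula of low degree cannot follow many oscillations. The argument needs no expansion of the forecast and no restriction on the lags it uses.

The paper has three contributions.

First, we show that the oracle property is out of reach for every closed form in the sense of Section~\ref{sec:closed}. In the Gaussian MA(1) model, a forecast of crossing number $D$ is consistent at no more than $D+1$ parameter values. An estimator of crossing number $D$ is efficient at no more than $D+1$ values.

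Second, we classify all Gaussian SARIMA orders. In the long-window limit, the least worst-case excess risk at large crossing number $D$ is $0$, $\exp(-\Theta(\sqrt D))$ or $\Theta(1/D)$, according as the larger moving-average order is $0$, $1$ or at least $2$.

Third, we obtain exact exponents for MA(1) with known innovation variance. Over all invertible coefficients the risk is $\exp(-\pi\sqrt D+O(\log D))$. Over $[-\rho,\rho]$, risk of order $1/N$ requires degree $(1+o(1))\log N/(2\log(1/\kappa))$, where $\kappa=\kappa(\rho)$ is given by elliptic integrals. Explicit rational formulas attain both bounds.

\section{Background and Related Work}

We recall the reference model and a classical extremal problem, and then compare our results with earlier ones.

\subsection{The SARIMA Predictor}

Throughout, $y_t$ is the series after differencing and $B$ is the backshift operator. The model is
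\begin{equation}\label{eq:model}
\Phi(B)y_t=\Theta(B)\epsilon_t,\qquad
\Phi(z)=\phi(z)\tilde\phi(z^m),\qquad \Theta(z)=\theta(z)\tilde\theta(z^m).
\end{equation}
Here $\phi,\tilde\phi,\theta,\tilde\theta$ are real polynomials with constant term one and degrees at most $p,P,q,Q$, and $m\ge1$ is the period. Under stationarity and invertibility, the conditional mean of $y_{N+1}$ given the past is $\mu_{N+1}=y_{N+1}-\epsilon_{N+1}$.

Let $\|\cdot\|$ be the $L^2$ norm for normalized arc length on the unit circle $\T$, and let $\sigma^2$ be the innovation variance. A real power series $\Pi(z)=1+\sum_{l\ge1}\pi_lz^l$ that is analytic on the closed disc defines a linear forecast, whose error satisfies
\begin{equation}\label{eq:filter}
\sigma^{-2}\,\E\Big(-\sum_{l\ge1}\pi_ly_{N+1-l}-\mu_{N+1}\Big)^2=\|\Pi\Theta/\Phi-1\|^2 .
\end{equation}

\subsection{Blaschke Products of Least Deviation}\label{sec:zol}

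Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$. For $0<\rho<1$ put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\rho)=\exp\Big(-\frac{\pi\,\mathbf K(\sqrt{1-\rho^4})}{4\,\mathbf K(\rho^2)}\Big).
\end{equation}
We use the following form of Zolotarev's theorem; see \citet{NgTsang}. For each $n\ge1$ there is a product $Z_n(z)=\prod_{i=1}^n(z-z_i)/(1-z_iz)$ with distinct zeros in $(-\rho,\rho)$, symmetric about $0$, which attains its maximum modulus $\delta_n$ on $[-\rho,\rho]$ at $n+1$ points with alternating signs. The maximum is the ratio of theta constants $\vartheta_2/\vartheta_3$ at nome $\kappa^{4n}$, so
\begin{equation}\label{eq:zol}
\kappa^n\le\delta_n\le2\kappa^n .
\end{equation}

\subsection{Related Work}

The inefficiency of the moment estimator for MA(1) goes back to \citet{Whittle}, and \citet{PoratFriedlander} bound the accuracy of ARMA estimators built from finitely many sample covariances. The noniterative methods of \citet{Durbin} and \citet{HannanRissanen} avoid this loss through an autoregression of growing order. In algebraic statistics, \citet{AmendolaRiffo} prove the conjecture of \citet{AmendolaPham} that the MA(1) likelihood equations have $8(N-1)$ complex solutions for generic data. These results concern particular statistics or the exact likelihood maximizer. They leave open whether some other simple formula performs as well.

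The closest work on forecasting concerns linear features. \citet{Hazan} introduce spectral filters for symmetric linear systems. \citet{SLIP} show that Kalman filters with real eigenvalues can be approximated by polylogarithmically many fixed filters, whereas general ones need a number proportional to the horizon. The contrast between our last two cases has the same source, namely real against complex roots. Their lower bound is a Kolmogorov width, so it applies to combinations of fixed linear filters. Ours applies to the risk of nonlinear forecasts, which need not lie in any low-dimensional space. \citet{Song} obtains a rate $\exp(-\Theta(\sqrt r))$ for approximating one given long-memory predictor with $r$ linear states. In our problem each predictor has a finite state, and the difficulty is that its parameters are unknown.

Several of our tools are borrowed. Bounding a degree by counting sign changes in one variable is the idea behind de la Vall\'ee Poussin's alternation theorem and the polynomial method of \citet{MinskyPapert}. Degree as a measure of the complexity of an estimator is studied by \citet{SchrammWein}. Blaschke products are the extremal functions for the widths in \citet{FisherMicchelli}. Root-exponential rational approximation is due to \citet{Newman}, and the tapered placement of zeros in Lemma~\ref{lem:blaschke} follows \citet{Ganelius}. The $1/k$ error of a $k$-lag predictor at a spectral zero is classical \citep{GrenanderRosenblatt}. What we add is the reduction from forecast risk to sign changes, and formulas whose degree in the data matches the resulting bounds.

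\section{Closed-Form Forecasts}

This section defines the measure of complexity, shows that it is bounded for closed forms, and introduces the formulas used in the upper bounds.

\subsection{Problem Setup and Notation}

The window is $Y=(y_1,\dots,y_N)$, with sample autocovariances $\hat\gamma_k=N^{-1}\sum_{t=k+1}^Ny_ty_{t-k}$. A forecast, or an estimator, is a real Borel function $F$ defined on $\R^N$ outside a null set. The excess risk of a forecast at the parameter $\vartheta$ is
\[
R_N(F;\vartheta)=\sigma^{-2}\,\E_\vartheta\big(y_{N+1}-F(Y)\big)^2-1=\sigma^{-2}\,\E_\vartheta\big(F(Y)-\mu_{N+1}\big)^2 .
\]

\begin{definition}
$F$ has \emph{crossing number} at most $D$, written $\crs(F)\le D$, if for all $u,v\in\R^N$ and $a,b\in\R$ the function
\[
s\longmapsto F(u+sv)-a-bs
\]
changes sign at most $D$ times. That is, there are no $D+2$ increasing points at which it is defined, nonzero and alternating in sign.
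\end{definition}

\begin{definition}
A \emph{rational formula of degree $D$} is a ratio $F_1/F_2$ of polynomials in $Y$ with $\deg F_1\le D$, $\deg F_2\le D-1$, $F_2\ge0$ and $F_2\not\equiv0$. It is defined where $F_2>0$.
\end{definition}

Such a formula has crossing number at most $D$, because $F_1-(a+bs)F_2$ has degree at most $D$ along a line. The sign condition holds in least squares, where the denominators are Gram determinants. For example, the Yule--Walker forecast with $k$ lags is a rational formula of degree $2k+1$, by Cramer's rule.

\subsection{Two-Stage Least Squares and Other Closed Forms}\label{sec:closed}

We call a sequence $(F_N)$ a \emph{closed form} if
\[
F_N(Y)=H\big(S_{N,1}(Y),\dots,S_{N,k}(Y)\big),
\]
where $H$ is a semialgebraic function, the $S_{N,j}$ are polynomials of degree at most $d$, and $H,k,d$ do not depend on $N$. The polynomials may involve all observations and may depend on $N$ in any way. The function $H$ may use arithmetic, radicals, comparisons and exact minimization of polynomials.

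\begin{proposition}[Closed forms have bounded crossing number]\label{prop:closed}
Every closed form satisfies $\sup_N\crs(F_N)<\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:closed}. Galerkin--SARIMA with fixed orders and fixed polynomial bases is a closed form. The entries of its second-stage normal equations are polynomials in the first-stage coefficients and in window sums of finitely many monomials. As statistics we take these sums, the last few observations, and constants depending on $N$. Standardization, ridge penalties and BIC selection from a fixed list preserve this structure. Spline and sigmoid bases, which \citet{LiuLin} also consider, are not covered by the proposition.

\subsection{Rational Prediction Filters}\label{sec:filters}

Write the MA(1) model as $y_t=\epsilon_t-s\epsilon_{t-1}$. Its ideal filter is $1/(1-sz)$, which we approximate by a function of low degree in $s$. Call a real rational function $r=U/V$ \emph{admissible of order $k$} if $\deg U=k>\deg V$, all zeros of $U$ lie in the open unit disc, and $\inf_\R V>0$. Put
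\[
\Lambda(v,z)=\frac{1-r(v)/r(z^{-2})}{1-vz^2}
=\frac{\zeta}{V(v)U(\zeta)}\cdot\frac{V(v)U(\zeta)-U(v)V(\zeta)}{\zeta-v},\qquad \zeta=z^{-2}.
\]
The last fraction is a polynomial of degree at most $k-1$ in each variable, and $r(\infty)=\infty$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda(v,z)=\frac1{V(v)}\sum_{j=0}^{k-1}v^j\lambda_j(z),\qquad \Lambda(v,0)=1,
\end{equation}
where each $\lambda_j$ is real rational and analytic on the closed disc. The filter $\Pi_s(z)=(1+sz)\Lambda(s^2,z)$ satisfies
\begin{equation}\label{eq:defect}
(1-sz)\Pi_s(z)=1-r(s^2)/r(z^{-2}).
\end{equation}

When $\sigma=1$, both $s$ and $s^2$ have estimators that are quadratic in the data, namely $\hat s=-\hat\gamma_1$ and $\hat v=\hat\gamma_0-1$. Let $\pi_l(s,v)$ be the coefficient of $z^l$ in $(1+sz)\Lambda(v,z)$, and define
\begin{equation}\label{eq:Fr}
F_r(Y)=-\sum_{l=1}^N\pi_l(\hat s,\hat v)\,y_{N+1-l}.
\end{equation}
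By \eqref{eq:Lambda}, this is a rational formula of degree $2k+1$. Using $\hat v$ rather than $\hat s^2$ halves the degree, which is needed to reach the exact exponents.

\section{Theoretical Analysis}

We begin with a general lower bound and then apply it to three parameter sets.

\subsection{Assumptions}

Each theorem uses one of the following models.
\begin{enumerate}
\item[(A1)] \textit{Gaussian SARIMA.} The series is the stationary solution of \eqref{eq:model} with independent $\mathcal N(0,\sigma^2)$ innovations. The orders and the period are fixed. The parameter ranges over all $\sigma>0$ and all coefficients for which $\Phi$ and $\Theta$ have no zeros in the closed unit disc.
\item[(A2)] \textit{MA(1) with known variance.} The series is $y_t=\epsilon_t-s\epsilon_{t-1}$, with independent $\mathcal N(0,1)$ innovations and $|s|<1$.
\end{enumerate}
For either model define
\[
\cE_D=\inf_{(F_N):\ \crs(F_N)\le D}\ \sup_\vartheta\ \limsup_{N\to\infty}R_N(F_N;\vartheta).
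\]
Let $\cE_D^{\rm rat}\ge\cE_D$ be the same infimum over rational formulas of degree $D$. The limit is taken at a fixed parameter, so these quantities measure an error that more data cannot remove.

\subsection{A Lower Bound Along Lines}

Let $\Theta_s(z)=1+\sum_{l\ge1}\theta_l(s)z^l$ be a real polynomial whose coefficients are affine in $s$. If it has no zeros in the closed disc, write $1/\Theta_s(z)=\sum_{k\ge0}\psi_k(s)z^k$. For a real square-summable sequence $(h_j)_{j\ge0}$, put
\[
u_j(s)=\sum_{k\ge0}\psi_k(s)h_{j+k},\qquad j\ge0 .
\]

\begin{lemma}[Alternation bound]\label{lem:line}
Let $n\ge D+2$, and let $s_1<\dots<s_n$ be points at which $\Theta_s$ has no zeros in the closed disc. Suppose that the numbers $u_0(s_i)$ alternate in sign, and that for some $\delta,M>0$ and all $i$,
\[
|u_0(s_i)|\ge\delta,\qquad \sum_{j\ge1}u_j(s_i)^2\le M^2 .
\]
Then for all $m,N\ge1$ and every $F$ with $\crs(F)\le D$, there is an $i$ such that, in the model $y_t=\Theta_{s_i}(B^m)\epsilon_t$ with standard Gaussian innovations,
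\[
\Pp\big(|F(Y)-\mu_{N+1}|\ge\delta/M\big)\ \ge\ \frac1e\Big(\frac{n-1-D}{2n}\Big)^2 .
\]
In particular, the excess risk in that model is at least $(\delta/M)^2$ times the right side.
\end{lemma}

Here $h$ is a shift of the data. At parameter $s$ it amounts to shifting the innovations by $(u_j(s))_{j\ge1}$, and it moves the conditional mean by $h_0-u_0(s)$. The proof is in Appendix~\ref{app:line}.

\subsection{Failure of the Oracle Property}

Under (A2), an estimator $\hat s_N$ is \emph{efficient at $s$} if it has the same first-order expansion as the maximum likelihood estimator:
\begin{equation}\label{eq:eff}
\sqrt N(\hat s_N-s)=(1-s^2)\Delta_N(s)+o_p(1),\qquad
\Delta_N(s)=-\frac1{\sqrt N}\sum_{t=1}^N\sum_{j\ge1}s^{j-1}\epsilon_t\epsilon_{t-j}.
\end{equation}

\begin{theorem}[Finitely many oracle points]\label{thm:finite}
Assume \textup{(A2)}.
\begin{enumerate}
\item[(i)] If $\crs(F_N)\le D$ for all $N$, then $F_N(Y)-\mu_{N+1}\to0$ in probability for at most $D+1$ values of $s$.
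\item[(ii)] If $\crs(\hat s_N)\le D$ for all $N$, then $\hat s_N$ is efficient at no more than $D+1$ values of $s$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:closed}, every closed-form forecast is therefore inconsistent, and every closed-form estimator inefficient, at all but finitely many MA(1) coefficients. The proof is in Appendix~\ref{app:finite}.

\subsection{The Exact Exponent for MA(1)}

\begin{theorem}[Root-exponential law]\label{thm:pi}
Assume \textup{(A2)}. There is an absolute constant $C$ such that for all $D\ge2$,
\[
D^{-C}e^{-\pi\sqrt D}\ \le\ \cE_D\ \le\ \cE^{\rm rat}_D\ \le\ D^{C}e^{-\pi\sqrt D}.
\]
The lower bound also holds for $\sup_sR_N(F;s)$, for every $N$ and every $F$ with $\crs(F)\le D$.
\end{theorem}

Both bounds come from Blaschke products whose zeros have a triangular density in the coordinate $\operatorname{artanh}s$. One product supplies the shift $h$ in Lemma~\ref{lem:line}, and another supplies the function $r$ in \eqref{eq:Fr}. At a given crossing number, radicals and data-dependent switching thus gain at most a polynomial factor over a single ratio of polynomials. The proof is in Appendix~\ref{app:pi}.

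\subsection{Classification of SARIMA Orders}

\begin{theorem}[Three regimes]\label{thm:three}
Assume \textup{(A1)}. There are positive constants $c,C,D_0$, depending only on the orders and the period, such that the following holds for $D\ge D_0$.
\begin{enumerate}
\item[(i)] If $q=Q=0$, then $\cE_D=\cE_D^{\rm rat}=0$.
\item[(ii)] If $\max(q,Q)=1$, then $D^{-C}e^{-\pi\sqrt D}\le\cE_D\le Ce^{-c\sqrt D}$.
\item[(iii)] If $\max(q,Q)\ge2$, then
\[
\frac1{32e\,(4D+3)}\le\cE_D\le\cE_D^{\rm rat}\le\frac CD .
\]
\end{enumerate}
The upper bounds in \textup{(i)} and \textup{(iii)} are attained by the Yule--Walker forecast with $\lfloor(D-1)/2\rfloor$ lags. The lower bounds also hold for $\sup_\vartheta R_N(F;\vartheta)$, for every $N$ and every $F$ with $\crs(F)\le D$.
\end{theorem}

An excess risk of $\eta$ thus costs crossing number of order $\log^2(1/\eta)$ in the airline model, where $q=Q=1$, and of order $1/\eta$ in the MA(2) model. The difference arises because MA(2) contains a line of models along which a pair of roots travels around the unit circle, arbitrarily close to it. The proof is in Appendix~\ref{app:three}.

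\subsection{Finite Windows and the Number of Stages}

The obstruction persists when the coefficient stays away from the boundary. In that case we also control the estimation error.

\begin{theorem}[Degree needed for the parametric rate]\label{thm:window}
Assume \textup{(A2)}, fix $0<\rho<1$, and let $\kappa$ be as in \eqref{eq:kappa}. There are $c,C>0$, depending only on $\rho$, such that for all $N,D\ge1$:
\begin{enumerate}
\item[(i)] every $F$ with $\crs(F)\le D$ has $\sup_{|s|\le\rho}R_N(F;s)\ge cD^{-2}\kappa^{2D}$;
\item[(ii)] some rational formula $F$ of degree $D$ has $\sup_{|s|\le\rho}R_N(F;s)\le C(\kappa^{2D}+1/N)$.
\end{enumerate}
Consequently the least degree, and the least crossing number, at which the worst-case risk can be made at most $2C/N$ are both
\[
\frac{\log N}{2\log(1/\kappa)}+O(\log\log N).
\]
\end{theorem}

For example, $\kappa(0.9)\approx0.51$, so each added degree divides the term $\kappa^{2D}$ by almost four. The lower bound also limits what can be gained by adding stages.

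\begin{corollary}[Least-squares stages]\label{cor:stages}
Assume \textup{(A2)}, and fix $K,d\ge1$, $\alpha>0$ and $0<\rho<1$. Suppose $F_N$ is computed by $S_N$ successive least-squares regressions, each with at most $K$ regressors and almost surely of full rank. Suppose that every regressor, every response and the final forecast is a polynomial of degree at most $d$ in the data and in the earlier coefficients and residuals. If $\sup_{|s|\le\rho}R_N(F_N;s)=O(N^{-\alpha})$, then
\[
S_N\ge\frac{\log\log N}{\log((2K+1)d)}-O(1).
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:window}.

\section{Discussion and Future Work}

The results bound algebraic complexity, and they do not bound running time. The recursion $\hat\epsilon_t=y_t+\hat s\hat\epsilon_{t-1}$ is cheap, but its degree grows with the number of steps. Our theorems show that some such growth is necessary for consistency, and they say how much.

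Three questions remain. The exact constants in Theorems~\ref{thm:pi} and~\ref{thm:window} use the known variance. The lower bounds continue to hold when it is unknown, but we do not know whether they are then attained. We have not determined how the constants in Theorem~\ref{thm:three} depend on the orders. Finally, a window sum of spline or sigmoid features can have a crossing number that grows with $N$, so those bases need a different argument.

\section{Conclusion}

For Gaussian SARIMA data, a closed-form forecast can have vanishing excess risk throughout the model only when there is no moving-average term. With first-order moving-average factors, the unavoidable error falls root-exponentially in the crossing number. With a factor of order two or more it falls only as the reciprocal, and a long autoregression already has the best possible order.

\begin{thebibliography}{99}
\bibitem[Am\'endola and Pham(2022)]{AmendolaPham} C.~Am\'endola and V.~S. Pham. Autocovariance varieties of moving average random fields. \emph{J. Symbolic Comput.}, 109, 2022.
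\bibitem[Am\'endola and Riffo(2026)]{AmendolaRiffo} C.~Am\'endola and G.~Riffo. Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046, 2026.
\bibitem[Bochnak et~al.(1998)]{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Brockwell and Davis(1991)]{BD} P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer, second edition, 1991.
\bibitem[Durbin(1959)]{Durbin} J.~Durbin. Efficient estimation of parameters in moving-average models. \emph{Biometrika}, 46, 1959.
\bibitem[Fisher and Micchelli(1980)]{FisherMicchelli} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.}, 47, 1980.
\bibitem[Ganelius(1976)]{Ganelius} T.~Ganelius. Rational approximation in the complex plane and on the line. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 2, 1976.
\bibitem[Grenander and Rosenblatt(1954)]{GrenanderRosenblatt} U.~Grenander and M.~Rosenblatt. An extension of a theorem of G.~Szeg\H{o} and its application to the study of stochastic processes. \emph{Trans. Amer. Math. Soc.}, 76, 1954.
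\bibitem[Hannan and Rissanen(1982)]{HannanRissanen} E.~J. Hannan and J.~Rissanen. Recursive estimation of mixed autoregressive-moving average order. \emph{Biometrika}, 69, 1982.
\bibitem[Hazan et~al.(2017)]{Hazan} E.~Hazan, K.~Singh and C.~Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
\bibitem[Liu and Lin(2025)]{LiuLin} H.~Liu and Z.~Lin. A projection-based ARIMA framework for nonlinear dynamics in macroeconomic and financial time series: closed-form estimation and rolling-window inference. arXiv:2507.07469, 2025.
\bibitem[Minsky and Papert(1969)]{MinskyPapert} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Newman(1964)]{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem[Ng and Tsang(2015)]{NgTsang} T.~W. Ng and C.~Y. Tsang. Chebyshev--Blaschke products: solutions to certain approximation problems and differential equations. \emph{J. Comput. Appl. Math.}, 277, 2015.
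\bibitem[Rashidinejad et~al.(2020)]{SLIP} P.~Rashidinejad, J.~Jiao and S.~Russell. SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.
\bibitem[Schramm and Wein(2022)]{SchrammWein} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Song(2026)]{Song} Y.~Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Theoretical Results}

\subsection{Additional notation and standard facts}

Constants $c,C$ may change from line to line. We use three facts about semialgebraic sets \citep{BCR}.
\begin{enumerate}
\item[(S1)] The fibers of a fixed semialgebraic family have a bounded number of connected components.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
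\item[(S3)] For a fixed semialgebraic family of maps $\R\to\R^k$ there is a $C$ with the following property. After at most $C$ points are removed, each map is analytic on each remaining interval, and its graph there lies in an irreducible algebraic curve of degree at most $C$.
\end{enumerate}
The last fact follows from cylindrical decomposition.

The points $s_i$ in Lemma~\ref{lem:line} do not depend on $N$. One of them therefore satisfies the conclusion for infinitely many $N$, so every risk bound obtained from the lemma also bounds $\cE_D$ from below.

\subsection{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

Along a line, each $S_{N,j}$ is a polynomial in $s$ with $d+1$ coefficients. Consider the set of $s$ at which $F_N(u+sv)$ is defined and exceeds $a+bs$. It is a fiber of a semialgebraic family indexed by these $k(d+1)$ coefficients and by $(a,b)$, and the family depends only on $H$ and $d$. By (S1) the set has at most $C$ components. The positive terms of an alternating sequence lie in different components, so there are at most $2C$ sign changes. \qed

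\subsection{Proof of the alternation bound}\label{app:line}

Dividing $h$ by $M$, we may assume $M=1$. Since $\Theta_s(z)\sum_k\psi_k(s)z^k=1$, at each $s=s_i$ we have
\begin{equation}\label{eq:conv}
u_j(s)+\sum_{l\ge1}\theta_l(s)u_{j+l}(s)=h_j,\qquad j\ge0 .
\end{equation}
Let $\epsilon=(\epsilon_t)_{t\le N}$ be standard Gaussian noise, and put
\[
Y_s(\epsilon)=\big(\Theta_s(B^m)\epsilon_t\big)_{t=1}^N,\qquad
\mu_s(\epsilon)=\sum_{l\ge1}\theta_l(s)\epsilon_{N+1-lm}.
\]
These are the window and the conditional mean in model $s$. Both are affine in $s$ and involve finitely many coordinates of $\epsilon$. Define
\[
A_i=\big\{\epsilon:\ |F(Y_{s_i}(\epsilon))-\mu_{s_i}(\epsilon)|\ge\delta\big\}.
\]

Let $w_i$ be the sequence equal to $u_j(s_i)$ at time $N+1-jm$, for $j\ge1$, and zero at other times. Let $\bar h\in\R^N$ equal $h_j$ at those times $N+1-jm$ that lie in the window, and zero elsewhere. By \eqref{eq:conv},
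\[
Y_{s_i}(\epsilon+w_i)=Y_{s_i}(\epsilon)+\bar h,\qquad
\mu_{s_i}(\epsilon+w_i)=\mu_{s_i}(\epsilon)+h_0-u_0(s_i).
\]
The vector $\bar h$ does not depend on $i$. For fixed $\epsilon$, the function
\[
f(s)=F\big(Y_s(\epsilon)+\bar h\big)-\mu_s(\epsilon)-h_0
\]
changes sign at most $D$ times, because $\crs(F)\le D$. It is almost surely defined at every $s_i$, since $Y_{s_i}(\epsilon)$ has a density.

If $\epsilon+w_i\notin A_i$, then $|f(s_i)+u_0(s_i)|<\delta$, so $f(s_i)$ has the sign of $-u_0(s_i)$. The full sequence of these signs has $n-1$ changes, and deleting one term removes at most two. Hence, almost surely,
\[
n-1-2\sum_{i=1}^n\mathbf 1\{\epsilon+w_i\in A_i\}\le D .
\]
Taking expectations gives an $i$ with $\Pp(\epsilon+w_i\in A_i)\ge(n-1-D)/(2n)$. On the coordinates that enter $A_i$, the likelihood ratio of $\epsilon+w_i$ with respect to $\epsilon$ has second moment at most $\exp(\sum_{j\ge1}u_j(s_i)^2)\le e$. By Cauchy--Schwarz,
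\[
\Pp(\epsilon+w_i\in A_i)^2\le e\,\Pp(\epsilon\in A_i),
\]
which proves the lemma. \qed

\medskip
For $\Theta_s(z)=1-sz$ we have $\psi_k(s)=s^k$. With $G(z)=\sum_jh_jz^j$, the two quantities in the lemma become
\begin{equation}\label{eq:G}
u_0(s)=G(s),\qquad \sum_{j\ge1}u_j(s)^2=\Big\|\frac{G(z)-G(s)}{z-s}\Big\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Fix any points $s_1<\dots<s_{D+2}$ in $(-1,1)$.

\medskip\noindent\textit{Part (i).} Choose a real polynomial $G$ with $G(s_i)=(-1)^i$. By \eqref{eq:G} and Lemma~\ref{lem:line}, there is a $c>0$ such that $\max_i\Pp_{s_i}(|F_N-\mu_{N+1}|\ge c)\ge c$ for all $N$. So consistency fails at one of the points.

\medskip\noindent\textit{Part (ii).} Suppose that \eqref{eq:eff} holds at all the points. Generate all the models from one noise sequence, so that the windows $Y_s=(\epsilon_t-s\epsilon_{t-1})_{t=1}^N$ lie on a line. By the central limit theorem for stationary ergodic martingale differences, $(\Delta_N(s_i))_i$ converges to a centered Gaussian vector with covariance $(1/(1-s_is_j))_{i,j}$. This is the Gram matrix of the linearly independent sequences $(s_i^k)_{k\ge0}$, so it is nonsingular.

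It follows that $(\sqrt N(\hat s_N(Y_{s_i})-s_i))_i$ has a nondegenerate Gaussian limit. For large $N$ its coordinates alternate in sign with positive probability. On that event $s\mapsto\hat s_N(Y_s)-s$ changes sign at least $D+1$ times, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:pi}}\label{app:pi}

We first construct the two functions that the proof needs.

\begin{lemma}\label{lem:blaschke}
Let $n\ge2$, $\lambda\in\{1/2,1\}$ and $L=\frac\pi2\sqrt{n/\lambda}$. There are a real Blaschke product $b$ of degree $n$, with distinct real zeros symmetric about $0$, and points $-L=a_0<\dots<a_n=L$, such that for an absolute constant $C$:
\begin{enumerate}
\item[(a)] $|b(\tanh x)|\le n^Ce^{-\lambda(L-|x|)_+}$ for all real $x$;
\item[(b)] the values $b(\tanh a_j)$ alternate in sign, and $|b(\tanh a_j)|\ge n^{-C}e^{-\lambda(L-|a_j|)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $\nu(x)=4\lambda\pi^{-2}(L-|x|)_+$ has total mass $n$ and is at most $n$. Divide $[-L,L]$ into cells $I_j=[a_{j-1},a_j]$ of mass one, and let $x_j$ be the median of $I_j$. Set
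\[
b(z)=\prod_{j=1}^n\frac{z-\tanh x_j}{1-z\tanh x_j},\qquad\text{so that}\qquad b(\tanh x)=\prod_{j=1}^n\tanh(x-x_j).
\]
The signs at the $a_j$ alternate. With $g(x)=-\log|\tanh x|$ we have $-\log|b(\tanh x)|=\sum_jg(x-x_j)$.

The function $g(x)=2\sum_{k\text{ odd}}e^{-2k|x|}/k$ is positive and decreasing in $|x|$. Its integral is $\pi^2/4$, and $\int|x|g(x)\,dx<\infty$. Put $g_j(x)=\int_{I_j}g(x-t)\nu(t)\,dt$. Since $\nu$ is $1$-Lipschitz, uniformly in $x$,
\[
\sum_jg_j(x)=\lambda(L-|x|)_++O(1),\qquad
g_j(x)\le g(1/n)+n\int_{|t|\le1/n}g(t)\,dt\le C\log n .
\]

If $I_j$ lies to the right of $x$ and $j<n$, then $g(x-x_j)\ge g_{j+1}(x)$. If it lies to the left and $j>1$, then $g(x-x_j)\ge g_{j-1}(x)$. These comparisons account for all but at most three of the $g_i(x)$, each once. This proves (a).

Now let $x=a_j$. For $i\ge j+2$ we have $g(x-x_i)\le g_{i-1}(x)$, and for $i\le j-1$ we have $g(x-x_i)\le g_{i+1}(x)$. No cell is used twice. The remaining zeros, at most two, are at distance at least $1/(2n)$ from $x$ and contribute at most $C\log n$. This proves (b).
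\end{proof}

\begin{lemma}\label{lem:r}
For each even $n\ge2$ there is an admissible $r$ of order $k\le n+C\sqrt n$ such that, with $\bar r=\max_{[0,1]}|r|$,
\[
\bar r^2\,\|1/r\|^2\le n^Ce^{-\pi\sqrt{2n}},\qquad \bar r\,\max_\T|1/r|\le n^C .
\]
\end{lemma}

\begin{proof}
Take $b$ from Lemma~\ref{lem:blaschke} with $\lambda=1/2$, so that $2L=\pi\sqrt{2n}$. Since $n$ is even, $b(\sqrt v)$ is a Blaschke product of degree $n/2$ in $v$. Let $J=\lceil L/\log4\rceil$, so that $16^{-J}\asymp e^{-2L}$, and put
\[
w(v)=\prod_{j=1}^Jf_j(v)^2,\qquad f_j(v)=\frac{1-v-16^{-j}}{1-v+2\cdot16^{-j}} .
\]
We claim that
\begin{equation}\label{eq:w}
w(v)^2\le C(1-v+e^{-2L})\ \text{ on }[0,1],\qquad |w(v)|^2\ge c(|1-v|+e^{-2L})\ \text{ on }\T .
\end{equation}

Write $\tau=|1-v|\le2$ and $c_i=(\tau^2+4^{-i})/(\tau^2+4^{1-i})$. These numbers are nondecreasing in $i$ and lie in $[1/4,1]$. Their product over $1\le i\le4J$ telescopes to $(\tau^2+16^{-2J})/(\tau^2+1)$. For $\Omega=\prod_{j\le J}c_{4j}$, monotonicity gives
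\[
\prod_{i=1}^{4J}c_i\le\Omega^4\le\prod_{i=4}^{4J+3}c_i\le64\prod_{i=1}^{4J}c_i ,
\]
and hence $\Omega^2\asymp\tau+e^{-2L}$. Let $a=16^{-j}$. On $[0,1]$ we have $f_j^2=(\tau-a)^2/(\tau+2a)^2\le c_{4j}$. On $\T$ we have
\[
|f_j|^2=\frac{a^2+(1-a)\tau^2}{4a^2+(1+2a)\tau^2}\ge\frac{1-a}{1+2a}\,c_{4j}.
\]
The product of the factors $(1-a)/(1+2a)$ over $j\ge1$ is positive, so \eqref{eq:w} follows.

Let $r_0(v)=v\,b(\sqrt v)^2w(v)$. For $v=\tanh^2x$ we have $1-v\le4e^{-2|x|}$. By Lemma~\ref{lem:blaschke}(a) and \eqref{eq:w},
\[
r_0(v)^2\le n^Ce^{-2(L-|x|)_+}\big(e^{-2|x|}+e^{-2L}\big)\le 2n^Ce^{-2L},
\]
and this extends to $v=1$ by continuity. On $\T$ we have $|r_0|=|w|$. So \eqref{eq:w} gives $\|1/r_0\|^2\le CL$ and $\max_\T|1/r_0|^2\le Ce^{2L}$.

Finally, $r_0=U/V_0^2$, where $U$ has degree $k=n+2J+1$ and all its zeros in the open disc, while $V_0^2$ has degree $k-1$ and no zeros in the closed disc. Put $r=U/(V_0^2+\xi)$ with $\xi=\frac12\min_{|v|\le1}|V_0(v)|^2$. This function is admissible, and $2/3\le|r/r_0|\le2$ on the closed disc. Both bounds follow.
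\end{proof}

\noindent\textit{Lower bound.} Take $b$ from Lemma~\ref{lem:blaschke} with $\lambda=1$ and $n=D+1$, and let $G(z)=(1-z^2)^{1/2}b(z)$. This function is bounded and analytic in the disc, with real Taylor coefficients. At the $D+2$ points $s_j=\tanh a_j$ its signs alternate. Since $(1-s_j^2)^{1/2}\ge e^{-|a_j|}$, we have $|G(s_j)|\ge n^{-C}e^{-L}$.

For $z\in\T$ and $0\le s<1$ we have $|1-z|\le|z-s|+1-s\le2|z-s|$. By symmetry, $|1-z^2|\le4|z-s|$ for all $s\in(-1,1)$. Also $\|1/(z-s)\|^2=1/(1-s^2)$ and $G(s)^2\le1-s^2$. Therefore
\[
\Big\|\frac{G(z)-G(s_j)}{z-s_j}\Big\|^2\le\frac8{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|e^{i\omega}-s_j|}+2\le C\log\frac2{1-|s_j|}\le CL .
\]
By \eqref{eq:G} and Lemma~\ref{lem:line}, the risk at one of the $s_j$ is at least $D^{-C}e^{-2L}$. Since $2L=\pi\sqrt{D+1}$, the lower bound follows.

\medskip\noindent\textit{Upper bound.} Fix an admissible $r$ and $|s|<1$. By \eqref{eq:Lambda}, $F_r$ is a finite sum of terms $\hat s^i\hat v^jX_{ij}/V(\hat v)$ with $i\le1$ and $j<k$. Each $X_{ij}$ is a linear form in $Y$ with geometrically decaying weights, and so is Gaussian with bounded variance. The pair $(\hat s,\hat v)$ tends to $(s,s^2)$ in probability and has bounded moments of all orders, and $1/V$ is bounded on $\R$. Replacing $(\hat s,\hat v)$ by $(s,s^2)$ and extending the sum in \eqref{eq:Fr} to infinity therefore changes $F_r$ by $o(1)$ in $L^2$. By \eqref{eq:filter} and \eqref{eq:defect},
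\[
\lim_{N\to\infty}R_N(F_r;s)=r(s^2)^2\,\|1/r\|^2 .
\]
Use Lemma~\ref{lem:r} with the largest even $n$ for which $2k+1\le D$. Then $2n\ge D-C\sqrt D$, so $\sqrt{2n}\ge\sqrt D-C$, and the limit is at most $D^Ce^{-\pi\sqrt D}$. For the finitely many $D$ with no such $n$, take $F=0$, whose risk is at most one. \qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

Write $\bar p=p+mP$ and $\bar q=q+mQ$.

\medskip\noindent\textit{Lower bounds.} Set $\sigma=1$, and set every factor in \eqref{eq:model} equal to one except a moving-average factor of the larger order. Lemma~\ref{lem:line} applies whether or not that factor is seasonal. The lower bound in (ii) is then the one proved in Appendix~\ref{app:pi}.

For (iii), fix $0<\rho<1$ and take $\Theta_s(z)=1-2\rho sz+\rho^2z^2$. For $s=\cos\omega$ its zeros have modulus $1/\rho$, and
\[
\psi_k(s)=\rho^k\,\frac{\sin(k+1)\omega}{\sin\omega}.
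\]
Let $J=4D+3$, $h_J=1$, and $h_j=0$ for $j\ne J$. Then $u_j=\psi_{J-j}$ for $j\le J$, and $u_j=0$ otherwise. Use the $n=2(D+1)$ points given by
\[
\omega_i=\frac{(i+\frac12)\pi}{J+1},\qquad D+1\le i\le3D+2 .
\]
These angles lie in $[\pi/4,3\pi/4]$. We have $u_0(\cos\omega_i)=(-1)^i\rho^J/\sin\omega_i$ and $\sum_{j\ge1}u_j(\cos\omega_i)^2\le2J$. Since $(n-1-D)/(2n)=1/4$, Lemma~\ref{lem:line} gives risk at least $\rho^{2J}/(32eJ)$. Now let $\rho\uparrow1$.

\medskip\noindent\textit{Upper bounds in (i) and (iii).} The Yule--Walker polynomial of order $k$ has no zeros in the closed disc, and its coefficients converge in probability to those of the best $k$-lag predictor \citep[Chapter~8]{BD}. In particular the coefficients are bounded by $2^k$, so the risk converges to the risk of that predictor. If $\bar q=0$ and $k\ge\bar p$, the limit is zero.

Otherwise write $\Theta(z)=\prod_{i=1}^{\bar q}(1-w_iz)$ with $|w_i|<1$, and let $e_n(z)=(z+\dots+z^n)/n$. Then
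\[
\Pi(z)=\Phi(z)\prod_{i=1}^{\bar q}\frac{1-e_n(w_iz)}{1-w_iz}
\]
is a real polynomial of degree at most $\bar p+\bar q(n-1)$, with $\Pi(0)=1$. We have $\|e_n(w_iz)\|\le n^{-1/2}$, and $|1-e_n(w_iz)|\le2$ on $\T$. Telescoping the product gives $\|\Pi\Theta/\Phi-1\|\le2^{\bar q}n^{-1/2}$. Take $n=1+\lfloor(k-\bar p)/\bar q\rfloor$. By \eqref{eq:filter}, the best $k$-lag predictor has risk at most $C/k$, uniformly over the model.

\medskip\noindent\textit{Upper bound in (ii).} Here $\Theta(z)=(1-s_1z)(1-s_2z^m)$, where either coefficient may be zero. We construct a preliminary estimator, insert it into the filters of Section~\ref{sec:filters}, and then count crossings.

\smallskip\noindent\textit{Step 1: the preliminary estimator.} Let $\mathcal K$ be the set of triples $\vartheta'=(\Phi',s_1',s_2')$ with $|s_i'|\le1$, where $\Phi'$ is a real polynomial of degree at most $\bar p$ with $\Phi'(0)=1$ and no zeros in the open disc. This set is compact and semialgebraic. Let $\Theta'(z)=(1-s_1'z)(1-s_2'z^m)$, and write $\phi_i',\theta_i'$ for the coefficients of $\Phi',\Theta'$. For autocovariances $\gamma$, put
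\[
c_l=\sum_{i,j}\phi_i'\phi_j'\gamma_{|l+i-j|},\qquad d_l=\sum_j\theta_j'\theta_{j+l}',\qquad
\Gamma(\vartheta',\gamma)=\sum_{l=1}^{J}(c_ld_0-c_0d_l)^2,
\]
where $J=\bar p+m+1$. By (S2), choose a minimizer $\hat\vartheta$ of $\Gamma(\cdot,\hat\gamma)$ over $\mathcal K$ as a semialgebraic function of $\hat\gamma_0,\dots,\hat\gamma_{J+\bar p}$.

Let $\mathcal Z\subset\mathcal K$ be the zero set of $\Gamma$ at the true autocovariances. It contains the true parameter. By compactness and the consistency of $\hat\gamma$, the distance from $\hat\vartheta$ to $\mathcal Z$ tends to zero in probability.

Take $\vartheta'\in\mathcal Z$, and let $\sigma'^2=c_0/d_0>0$. The real trigonometric polynomial $W=\sigma^2|\Phi'\Theta|^2-\sigma'^2|\Theta'\Phi|^2$ has degree at most $J$. The Fourier coefficients of $W/|\Phi|^2$ are $c_{|l|}-\sigma'^2d_{|l|}$, and these vanish for $|l|\le J$. Hence $\int_\T W^2/|\Phi|^2=0$, so $W=0$. The polynomials $\Phi'\Theta$ and $\Theta'\Phi$ have proportional moduli on $\T$, have no zeros in the open disc, and equal one at the origin. By uniqueness of spectral factorization they coincide:
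\begin{equation}\label{eq:same}
\Phi'\Theta/\Phi=\Theta'\qquad\text{for all }\vartheta'\in\mathcal Z .
\end{equation}

\smallskip\noindent\textit{Step 2: the risk.} Take $r$ from Lemma~\ref{lem:r}. Let $F_N$ be the forecast given by the filter $\Phi'(z)\Pi_{s_1'}(z)\Pi_{s_2'}(z^m)$ at $\vartheta'=\hat\vartheta$, truncated at lag $N$. By \eqref{eq:Lambda}, it is a finite sum of Gaussian linear forms with geometrically decaying weights, each multiplied by a continuous function of $\hat\vartheta\in\mathcal K$. Up to $o(1)$ in $L^2$, we may therefore remove the truncation and replace $\hat\vartheta$ by a nearest point of $\mathcal Z$.

Put $X(z)=1/r(z^{-2})$. For $\vartheta'\in\mathcal Z$, equations \eqref{eq:defect} and \eqref{eq:same} show that $\mu_{N+1}$ minus the forecast equals
\[
\Big[\big(1-r(s_1'^2)X(B)\big)\big(1-r(s_2'^2)X(B^m)\big)-1\Big]\epsilon_{N+1}.
\]
Simultaneously for all $\vartheta'\in\mathcal Z$, its modulus is at most
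\[
\bar r\,|X(B)\epsilon_{N+1}|+\bar r\,|X(B^m)\epsilon_{N+1}|+\bar r^2\,|X(B)X(B^m)\epsilon_{N+1}| .
\]
Consequently, at every parameter,
\[
\limsup_{N\to\infty}R_N(F_N;\vartheta)\le\bar r^2\|1/r\|^2\Big(2+\bar r\max_\T|1/r|\Big)^2\le n^Ce^{-\pi\sqrt{2n}} .
\]

\smallskip\noindent\textit{Step 3: the crossing number.} On a line $Y=u+tv$, each $\hat\gamma_l$ is quadratic in $t$. So $t\mapsto\hat\vartheta(t)$ belongs to one semialgebraic family that does not depend on $N$, $n$, $u$ or $v$. Multiply $F_N-a-bt$ by the positive denominator $V(\hat s_1^2)V(\hat s_2^2)$. By \eqref{eq:Lambda}, the result is a polynomial of degree at most $Cn$ in $(t,\hat\vartheta(t))$. On each arc given by (S3), B\'ezout's theorem shows that this polynomial either vanishes identically or has at most $Cn$ zeros. There are at most $C$ arcs, so $\crs(F_N)\le Cn$. Taking the largest even $n$ with $Cn\le D$ completes the proof. \qed

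\subsection{Proofs of Theorem~\ref{thm:window} and Corollary~\ref{cor:stages}}\label{app:window}

Constants in this subsection may depend on $\rho$.

\medskip\noindent\textit{Part (i).} Apply Lemma~\ref{lem:line} with $G=Z_{D+1}$ at its $D+2$ alternation points. By \eqref{eq:zol} we may take $\delta=\kappa^{D+1}$. By \eqref{eq:G} we may take $M=2/(1-\rho)$, since $|G|\le1$ on the closed disc. The risk is therefore at least
\[
\frac{(1-\rho)^2\kappa^{2D+2}}{16e\,(D+2)^2}.
\]

\medskip\noindent\textit{Part (ii).} Let $n\ge2$ be the largest even integer with $2n+3\le D$ and $n\le\log N/\log(1/\kappa)$. If there is none, then $D$ or $N$ is bounded, and $F=0$ suffices. Otherwise $\kappa^{4n}\le C(\kappa^{2D}+1/N)$.

Write $Z_n(\sqrt v)=U_0(v)/V_0(v)$, where $U_0=\prod_{i=1}^{n/2}(v-\alpha_i)$, $V_0=\prod_{i=1}^{n/2}(1-\alpha_iv)$ and $0<\alpha_i<\rho^2$. Set
\[
r(v)=\frac{vU_0(v)^2}{V_0(v)^2+\xi},\qquad \xi=\tfrac12(1-\rho^2)^n .
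\]
This function is admissible of order $n+1$, so $F_r$ has degree $2n+3\le D$. On the closed disc $|V_0|^2\ge2\xi$. Hence $|r|\le2$ there, $|r|\ge2/3$ on $\T$, and $|r|\le4\kappa^{2n}$ on $[0,\rho^2]$. In particular,
\begin{equation}\label{eq:Lbound}
|\Lambda(v,z)|\le4/(1-\rho)\qquad\text{for complex }|v|\le\rho\text{ and }z\in\T .
\end{equation}
Put $f(s',v)=-\sum_{l=1}^N\pi_l(s',v)y_{N+1-l}$, so that $F_r=f(\hat s,\hat v)$. We bound three errors, uniformly in $|s|\le\rho$.

\smallskip\noindent\textit{Approximation.} By \eqref{eq:filter} and \eqref{eq:defect}, the untruncated filter $\Pi_s$ has risk at most $36\kappa^{4n}$. Moreover,
\[
\frac1{r(z^{-2})}=z^2\,\frac{U_0(z^2)^2+\xi z^{2n}}{V_0(z^2)^2}.
\]
So $\Pi_s$ is analytic for $|z|<1/\rho$ and is bounded by $C^n$ on $|z|=\rho^{-1/2}$. Its coefficients beyond lag $N$ have absolute sum at most $C^n\rho^{N/2}$. Since $n\le C\log N$,
\[
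\E\big(f(s,s^2)-\mu_{N+1}\big)^2\le C(\kappa^{4n}+1/N).
\]

\smallskip\noindent\textit{Estimation on a typical event.} Let $\eta=|\hat s-s|+|\hat v-s^2|$ and $A=\{\eta\le(\rho-\rho^2)/2\}$. The statistics $\hat\gamma_0,\hat\gamma_1$ are quadratic forms in $N+1$ standard Gaussian variables, with operator norm and bias $O(1/N)$. The usual moment and tail bounds for such forms give $\E\eta^4\le C/N^2$ and $\Pp(A^c)\le Ce^{-cN}$.

The covariance matrix of $Y$ has norm at most $4$. By \eqref{eq:Lbound} and Parseval's identity, $\E|f(s',v)|^4\le C$ for $|s'|\le2$ and complex $|v|\le\rho$. The function $f$ is affine in $s'$ and analytic in $v$. By Cauchy's formula on $|v|=\rho$ and Minkowski's inequality, its Lipschitz constant on the real rectangle $|s'|\le2$, $|v|\le(\rho+\rho^2)/2$ has bounded fourth moment. Cauchy--Schwarz now gives
\[
\E\big[(f(\hat s,\hat v)-f(s,s^2))^2\mathbf 1_A\big]\le C/N .
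\]

\smallskip\noindent\textit{The exceptional event.} Let $V=V_0^2+\xi$. By \eqref{eq:Lbound}, the polynomial $v\mapsto V(v)\Lambda(v,z)$ is bounded by $C^n$ on $|v|=\rho$, for $z\in\T$. Its coefficients $\lambda_j(z)$, $j\le n$, are therefore bounded by $C^n$ on $\T$. Also $V(\hat v)\ge\xi$, and for $a\ge1$ the $L^a$ norms of $\hat s$ and $\hat v$ are at most $Ca$. H\"older's inequality gives $\E F_r^4\le(Cn)^{Cn}$. Since $n\le C\log N$,
\[
\E\big[(F_r-\mu_{N+1})^2\mathbf 1_{A^c}\big]\le(Cn)^{Cn}e^{-cN}\le C/N .
\]
Adding the three bounds proves (ii).

By (ii), degree $\lceil\log N/(2\log(1/\kappa))\rceil$ suffices for risk $2C/N$. By (i), any smaller $D$ that suffices satisfies $2D\log(1/\kappa)\ge\log N-2\log D-O(1)$, and $\log D=O(\log\log N)$. This proves the last assertion. \qed

\begin{proof}[Proof of Corollary~\ref{cor:stages}]
Suppose that after $j$ stages the data, coefficients and residuals are ratios of polynomials of degree at most $D_j$, with a common denominator $V_j\ge0$. Initially $D_0=1$ and $V_0=1$. The next regressors and responses have denominator $V_j^d$ and numerators of degree at most $dD_j$. This denominator cancels in the normal equations. By Cramer's rule, the new coefficients are ratios of polynomials of degree at most $2KdD_j$, whose denominator is a Gram determinant $G_j\ge0$, not identically zero.

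We may thus take $V_{j+1}=V_j^dG_j$ and $D_{j+1}=(2K+1)dD_j$. The forecast is then a rational formula of degree $d((2K+1)d)^{S_N}+1$. By Theorem~\ref{thm:window}(i), risk $O(N^{-\alpha})$ forces this degree to be at least $c\log N$ for large $N$. Taking logarithms proves the corollary.
\end{proof}

\end{document}
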